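# Long-Horizon Exploration without Controllability: Voronoi Bias Turns $1/p$ into $\exp\big(O(\sqrt{\log(1/p)})\big)$

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinodynamic RRT and Volume-MCTS grow a tree by applying random actions at nodes chosen according to Voronoi volume. Their known running-time bounds are either exponential in the solution length $T$, or assume that nearby states can be steered back to the solution. We remove this assumption. Consider any real-analytic system that satisfies the accessibility rank condition, with arbitrary obstacles. If a random rollout reaches the goal with fixed clearance with probability $p$, then unmodified RRT reaches it in $O\big(T\exp(C\sqrt{\ln(1/p)})\big)$ expansions. The bound also holds when the rollout comes from an unknown controller with noisy actuators. Hence the search time is linear in $T$ whenever such a controller succeeds with constant probability. We prove that no planner has a better dependence on $p$, up to the constant $C$. Without accessibility, every planner can need $p^{-\Omega(1)}$ expansions.

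## 1. Introduction

Sampling-based planners solve problems on which random rollouts almost never succeed, and they do so without a value function or intermediate rewards. Schramm and Boularias (2024) brought their exploration mechanism, the Voronoi bias, into Monte Carlo tree search (MCTS) in order to make long-horizon exploration provably efficient.

Existing theory explains this success only in part. Under Lipschitz continuity alone, the bounds grow exponentially with the length of the solution. Polynomial bounds assume a *funnel*: a chain of sizeable regions, each of which can be driven into the next. This assumes much of what should be explained, and it can fail for underactuated systems. We ask what Voronoi bias gains over random rollouts when no funnel is given.

We answer this question with four results.

**(1)** For every analytic, accessible system, Voronoi-biased search replaces the factor $1/p$ of repeated rollouts by $\exp(O(\sqrt{\ln(1/p)}))$ (Theorem 1). This is smaller than every power of $1/p$. The planner does not need to know $p$, the horizon or the clearance.

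**(2)** Search in state-cost space satisfies a corresponding near-optimality bound (Theorem 2).

**(3)** The dependence on $p$ is optimal among all simulator-based planners (Theorem 3).

**(4)** Without accessibility, no planner achieves such a speed-up (Theorem 4). The same example shows that the exploration bound of Schramm and Boularias is false as stated. Theorem 1 restores its quadratic horizon dependence for accessible systems.

The square root has a simple origin. Errors grow at most exponentially. So a trajectory demands precision $\varepsilon$ only if errors cannot be corrected for about $\ln(1/\varepsilon)$ consecutive steps. Under random actions, each such step is a coincidence of probability $\varepsilon^{\Omega(1)}$. These trajectories therefore have total probability about $\exp(-c\ln^2(1/\varepsilon))$. Once this is below $p$, some successful trajectory is not among them.

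## 2. Definitions

The state space is a metric space $(S,\rho)$ with closed balls $B(x,r)$. The action space is $A=[0,1]^m$, with the maximum norm and the uniform distribution $\nu$. The dynamics $f:S\times A\to S$ are continuous.

Obstacles are described by a set of *valid* moves $(x,a)$, all of which start and end in a region $X\subseteq S$. The start is $x_0\in X$ and the goal is $G\subseteq S$. We assume that for some $L\ge1$,
$$\rho\big(f(x,a),f(y,b)\big)\le L\big(\rho(x,y)+|a-b|\big)\qquad(x,y\in X).$$
The planner samples states from a probability measure $\mu$ with
$$\mu(B(x,r))\ge v r^d\qquad(x\in X,\ r\le1).$$
An example is the uniform distribution on a box in $\mathbb R^d$ containing $X$. All sets and controllers are assumed measurable.

**Node expansion:** The tree starts at $x_0$. Each iteration picks a node $y$ and an action $a$, and adds the child $f(y,a)$ if the move is valid. Let $\operatorname{Vol}(y)$ be the $\mu$-measure of the Voronoi cell of $y$, with ties broken by a fixed rule.

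**Definition 1 (Voronoi bias).** A search is *$\beta$-biased* if at every iteration, conditionally on the past, it picks node $y$ and an action in $A'$ with probability at least $\beta\operatorname{Vol}(y)\,\nu(A')$, for all $y$ and $A'\subseteq A$.

Kinodynamic RRT is $1$-biased. Goal biasing, or mixing uniform actions with a learned policy, changes only $\beta$.

**Clear plans:** A move $(x,a)$ is *$\delta$-clear*, for $\delta\in(0,1]$, if every move $(y,b)$ with $\rho(x,y)\le\delta$ and $|a-b|\le\delta$ is valid. A *$\delta$-clear plan* is a trajectory $x_0,a_0,\dots,x_n$, with $n\ge1$, whose moves are $\delta$-clear and which satisfies $B(x_n,\delta)\subseteq G$.

**Controllers:** A *$\kappa$-controller* draws each action from a distribution of density at most $\kappa$. This distribution may depend on the entire past. Uniform random rollouts have $\kappa=1$.

**Definition 2 (Solvability).** A problem is *$(T,\delta,\kappa,p)$-solvable* if the rollout of some $\kappa$-controller begins with a $\delta$-clear plan of length at most $T$ with probability at least $p$.

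The controller is only a benchmark, and the planner has no access to it.

## 3. Background

### 3.1 Sampling-based Motion Planning

LaValle and Kuffner (2001) bound the running time of RRT given an attraction sequence, which is a funnel. Hsu et al. (2002) assume expansiveness, and Li et al. (2016) assume dynamic clearance. Ladd and Kavraki (2004) relate the completeness of roadmap planners to the success of a random walk.

Kleinbort et al. (2019) need only Lipschitz dynamics and clearance. Their corrected proof follows the solution through balls whose radii shrink geometrically toward the start, so the resulting bound is exponential in $T$. The same construction appears in recent analysis of the cost-optimizing planner AO-RRT (Zhong et al., 2026). Deshpande and How (2026) obtain deterministic finite-sample bounds for a different forward search.

Our Proposition 3 uses the standard ball-by-ball argument from this literature. The new ingredient is Proposition 2, which shows that a suitable chain of large balls must exist.

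### 3.2 Monte Carlo Tree Search

Mao et al. (2020) give convergence rates for MCTS with continuous actions, but these do not yield a polynomial dependence on the horizon. Mhammedi et al. (2024) obtain polynomial bounds for search with resets, given coverability and a class containing the optimal value function.

Volume-MCTS (Schramm and Boularias, 2024) derives the Voronoi bias from state occupancy regularization. We consider the version analyzed in that paper, with exact Voronoi cells and uniform actions. Its guarantee concerns *$\delta$-controllable* trajectories $s_0,\dots,s_T$. These have action sets $A_t$ with $\nu(A_t)\ge\sigma\delta^m$ such that
$$f\big(B(s_t,\delta)\times A_t\big)\subseteq B(s_{t+1},\delta).$$

### 3.3 Accessibility

A system is accessible if the set reachable from each state has nonempty interior (Sussmann and Jurdjevic, 1972; Krener, 1974). This is much weaker than controllability. For example,
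$$f(x,a)=2x-a^2\tag{1}$$
is accessible, although a negative state can never become positive. It is classical that generic controls of an accessible analytic system are nonsingular (see Sontag, 1992). Proposition 1 is a quantitative form of this fact.

## 4. Successful Rollouts as Funnels

### 4.1 Correctable Blocks

Call $w\in A^k$ a *block*, and let $E(x,w)$ be the state reached by applying $w$ from $x$, ignoring obstacles.

**Definition 3 (Uniform accessibility).** The system is *uniformly accessible*, with constants $k\ge1$, $K\ge1$ and $\alpha>0$, if some measurable $\eta:X\times A^k\to[0,1]$ has these properties.

1. If $\eta(x,w)>0$ and $x'\in X$ satisfies $\rho(x,x')\le\eta(x,w)$, then there is $w'\in A^k$ with
$$E(x',w')=E(x,w),\qquad |w'-w|\le\rho(x,x')/\eta(x,w).$$
2. For all $x\in X$ and $\varepsilon>0$, we have $\nu^k\{w:\eta(x,w)<\varepsilon\}\le K\varepsilon^\alpha$.

The definition involves neither the obstacles, the goal nor a reference trajectory.

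**Proposition 1.** *Let $S$ be a connected real-analytic Riemannian manifold of dimension $d$, and let $X$ be compact. Let $f$ be analytic on a neighborhood of $S\times A$. Suppose that for each $x\in X$, the derivative $\partial_wE(x,w)$ has rank $d$ for at least one $w\in A^k$. Then the system is uniformly accessible.*

*In particular, let $\dot x=F(x,u)$ be analytic with complete flows, and let an action consist of a constant control and a duration in $[0,1]$. If the Lie algebra generated by the fields $F(\cdot,u)$ has full rank on $X$, then the system is uniformly accessible with $k=d$.*

**Proof:** We combine a sublevel-set estimate with a quantitative implicit function argument. See Appendix A.2.

### 4.2 Stiffness

Put $\Lambda=10kL^k$. Cut a plan into blocks $0,\dots,I$ of $k$ steps, where the last block may be shorter. For $i<I$, let $\eta_i$ be the value of $\eta$ at the initial state and actions of block $i$. Define the *stiffness* by
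$$Y_I=Y_{I+1}=1,\qquad Y_i=\min\{1/\eta_i,\ \Lambda Y_{i+1}\}\quad(i<I).\tag{2}$$
An error can be corrected in the current block or passed, enlarged, to the next. So $1/Y_i$ measures how much error the plan tolerates at block $i$.

**Proposition 2.** *Let the system be uniformly accessible and let $D\ge1$. Let $\mathcal P$ be a set of plans of length at most $T$. Suppose the rollout of a $\kappa$-controller begins with a member of $\mathcal P$ with probability at least $p$. Then some plan in $\mathcal P$ satisfies*
$$\sum_{i=1}^{I+1}Y_i^D\le C\,T\,\kappa^{kD/\alpha}\exp\big(C\sqrt{\ln(1/p)}\big),$$
*where $C$ depends only on $D,L,k,K,\alpha$.*

**Proof:** The logarithm of the stiffness of a rollout has a Gaussian tail. See Appendix A.3.

**Proposition 3.** *Let the system be uniformly accessible, fix a $\delta$-clear plan, and put $D=d+m$. From any current tree, the expected number of further iterations before a $\beta$-biased search has a node in $G$ is at most*
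$$\frac{k\Lambda^{2D}}{\beta\,v\,\delta^{D}}\sum_{i=1}^{I+1}Y_i^D .$$

**Proof:** The tree follows the plan with a precision set by the stiffness. See Appendix A.4.

## 5. Guarantees

From now on, $C$ denotes a constant that depends only on $d,m,L,k,K,\alpha$, unless stated otherwise.

### 5.1 Exploration

**Theorem 1.** *Let the system be uniformly accessible, let the problem be $(T,\delta,\kappa,p)$-solvable, and set*
$$N_0=\frac{C\,T\,\kappa^{C}}{v\,\delta^{d+m}}\,\exp\big(C\sqrt{\ln(1/p)}\big).$$
*A search that is $\beta$-biased during its first $N$ iterations fails to reach $G$ in that time with probability at most $2^{-\lfloor\beta N/(3N_0)\rfloor}$.*

*In particular, RRT succeeds with probability at least $1/2$ within $\lceil3N_0\rceil$ iterations. Volume-MCTS, with bounded node values and a fixed exploration constant, does so within $O(N_0^2)$ iterations.*

**Proof:** Combine Propositions 2 and 3. Appendix A.5 gives the details and proves the next two corollaries.

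For example, suppose uniform rollouts find a $\delta$-clear plan with probability $e^{-O(T)}$. For fixed $\delta$ and $v$, RRT then needs only $e^{O(\sqrt T)}$ iterations. A good controller gives a much stronger conclusion.

**Corollary 1.** *For a uniformly accessible system, $N_0$ is linear in $T$ and polynomial in $1/\delta$, $1/\sigma$ and $1/v$ in each of these cases.*

*(a) Some feedback controller produces a $\delta$-clear plan within $T$ steps with probability at least $1/2$, when each commanded action is replaced by a uniform point of $A$ within distance $\sigma\le1$.*

*(b) All moves are valid, $s_0=x_0,s_1,\dots,s_T$ is $\delta$-controllable, and $G=B(s_T,2\delta)$.*

Since RRT does not use the goal, Theorem 1 also describes how much of the reachable space it covers.

**Corollary 2.** *Let the system be uniformly accessible. Fix $T,\delta,\kappa,p$ and $\zeta\in(0,1)$, and put $M=2^d/(v\delta^d)$. Run RRT for at least $3N_0\lceil\log_2(M/\zeta)\rceil$ iterations. With probability at least $1-\zeta$, the tree has the following property simultaneously for all $\kappa$-controllers. The probability of reaching a state farther than $3\delta$ from the tree, by at most $T$ moves that are all $\delta$-clear, is at most $Mp$.*

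With the other parameters fixed, the mass missed after $N$ iterations thus decays like $\exp(-c\ln^2N)$, faster than any power of $N$.

### 5.2 Extension to Costs

Let each move have an $L$-Lipschitz cost $\ell(x,a)\in[0,1]$. *State-cost RRT* labels each node with its accumulated cost. It samples from $\mu\times\mathrm{Unif}[0,2T]$ and finds nearest neighbors in the metric $\max\{\rho(x,x'),|c-c'|\}$. This is single-tree AO-RRT with a fixed cost range (Hauser and Zhou, 2016; Kleinbort et al., 2020).

**Theorem 2.** *Let the system be uniformly accessible. Suppose that with probability at least $p$, some $\kappa$-controller produces a $\delta$-clear plan of length at most $T$ and cost at most $J$. Then state-cost RRT finds a valid path to $G$ of cost at most $J+L\delta T$ within*
$$\frac{C\,T^2\,\kappa^{C}}{v\,\delta^{d+m+1}}\,\exp\big(C\sqrt{\ln(1/p)}\big)$$
*iterations in expectation.*

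**Proof:** See Appendix A.6, which also proves Corollary 3.

A $\delta$-clear plan is clear for every smaller $\delta$, so the excess cost can be made arbitrarily small at a polynomial price. For driftless systems, such as reversible cars with trailers, no controller is needed.

**Corollary 3.** *Let $\dot x=\sum_ju_jF_j(x)$, with $u_j\in[-1,1]$, satisfy the hypotheses of Proposition 1. Let a move be valid when its path stays in a free set $\mathcal F\subseteq X$, and let moves of duration zero have cost zero. Suppose one $\delta$-clear plan of length $T$ and cost $J$ exists.*

*Then RRT reaches $G$ in $CT\delta^{-C}/v$ expected iterations. For $\varepsilon\le1$, state-cost RRT attains cost $J+\varepsilon T$ in $CT^2(\delta\varepsilon)^{-C}/v$ expected iterations. Here $C$ may also depend on the maximum speed on $X$.*

## 6. Lower Bounds

A *planner* is now any randomized algorithm that calls $f$ at nodes it has already generated, with actions of its choice. It succeeds when it generates a node in $G$.

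### 6.1 The Square Root Is Necessary

**Theorem 3.** *There is $c>0$ such that the following hold for all small $p$. All the problems below are $(T,\frac14,1,p)$-solvable with $T=O(\sqrt{\ln(1/p)})$. They have $d=m=1$, $v=1/20$ and $(L,k,K,\alpha)=(10,1,20,\frac12)$.*

*(a) Every planner needs $\exp(c\sqrt{\ln(1/p)})$ calls on some such problem to succeed with probability $1/2$.*

*(b) For planners that draw each action uniformly after choosing the node, this already holds for the polynomial system (1).*

**Proof:** See Appendix A.7.

### 6.2 Accessibility Is Necessary

**Theorem 4.** *For each $n\ge5$, there is a family of obstacle-free problems with $d=3$, $m=1$, $T=4n+3$, $v=\Omega(1/T)$ and $L=O(1)$, with these properties.*

1. *Each problem has a $\frac14$-controllable trajectory $s_0=x_0,\dots,s_T$ with $\nu(A_t)\ge1/3$, and $G=B(s_T,\frac12)$. In particular, it is $(T,\frac14,1,p)$-solvable with $p=3^{-n}$.*
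2. *Every planner needs at least $2^{n-1}\ge p^{-1/2}$ calls on some member to succeed with probability $1/2$.*

**Proof:** See Appendix A.8.

Theorem 3 of Schramm and Boularias (2024) would give a bound polynomial in $n$ on this family. The gap in its proof is that their Lemma 5 needs a node within $2\delta/5$ of $s_t$, whereas $\delta$-controllability supplies one only within $\delta$. In our example, the nodes inside the balls lie on their boundaries.

## 7. Conclusion

For uniformly accessible systems, the worst-case cost of finding a probability-$p$ plan is $\exp(\Theta(\sqrt{\ln(1/p)}))$, up to a factor linear in the horizon. Plain Voronoi bias attains this rate. Apart from polynomial factors, RRT can be slow only on problems where every controller with noisy actuators rarely succeeds with clearance.

The bounds remain exponential in the dimension, and the constants in the upper and lower exponents do not match. We have not treated k-d approximations of Voronoi cells, discontinuous contact dynamics, or feedback planning in stochastic environments.

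## Appendix A. Proofs

### A.1 Background review

We use three published facts.

**Rank of switching maps** (Krener, 1974). Suppose the Lie algebra generated by a family of smooth vector fields has full rank $d$ at $x$. Then there are $d$ fields in the family such that the map sending $(\tau_1,\dots,\tau_d)$ to the composition of their flows, applied to $x$, has rank $d$ at some arbitrarily small positive times.

**Sublevel sets** (see Carbery et al., 1999). If $j\ge1$ and a smooth function satisfies $|h^{(j)}|\ge c$ on an interval, then the set $\{|h|\le\varepsilon\}$ in that interval has length at most $C_j(\varepsilon/c)^{1/j}$.

**Lipschitz extension** (McShane, 1934). A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

### A.2 Analytic systems (Proposition 1)

In this proof, constants may depend on $f$ and $X$. The map $f$ is Lipschitz on $X\times A$ by compactness.

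*Step 1: the derivative is rarely degenerate.* Let
$$g(x,w)=\det\big(\partial_wE\,(\partial_wE)^*\big).$$
This function is analytic, and $g(x,\cdot)\not\equiv0$ for each $x\in X$.

Fix $(\bar x,\bar w)\in X\times A^k$. Since $A^k$ is connected, the Taylor series of $g(\bar x,\cdot)$ at $\bar w$ is nonzero. So there are $j\ge0$ and a direction $e$ in $w$-space with $\partial_e^jg(\bar x,\bar w)\ne0$. By continuity, $|\partial_e^jg|$ is bounded below on a neighborhood $U\times V$ of $(\bar x,\bar w)$, where $V$ is a ball.

If $j=0$, the set $\{|g|\le\varepsilon\}$ misses $U\times V$ for small $\varepsilon$. Otherwise, apply the sublevel estimate on lines parallel to $e$ and use Fubini's theorem. This gives
$$\big|\{w\in V:|g(x,w)|\le\varepsilon\}\big|\le C\varepsilon^{1/j}\qquad(x\in U).$$
Finitely many such neighborhoods cover $X\times A^k$. Hence there are $C_1,\alpha_1>0$ with
$$\nu^k\{w:g(x,w)\le\varepsilon\}\le C_1\varepsilon^{\alpha_1}\qquad(x\in X,\ \varepsilon>0).\tag{3}$$

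*Step 2: a nondegenerate block is correctable.* Put
$$\xi(x,w)=\min\big\{1,\ \sqrt{g(x,w)},\ \operatorname{dist}(w,\partial A^k)\big\},$$
and fix $(x,w)$ with $\xi>0$. We work in charts around $x$ and $E(x,w)$. By compactness, the charts can be taken from a finite family, with uniform bi-Lipschitz constants and a uniform radius of validity.

The singular values of $\partial_wE$ are bounded and have product $\sqrt g$. So there is a uniform constant $M\ge1$ with two properties. It bounds the first and second derivatives of $E$, and $\partial_wE(x,w)$ has a right inverse $R$ with $\|R\|\le M/\xi$.

Let $x'$ be at chart distance $h\le c_1\xi^2$ from $x$, where $c_1$ is a small uniform constant. On the ball $|y|\le2Mh$, define
$$\Psi(y)=y-\big(E(x',w+Ry)-E(x,w)\big).$$
Here $|Ry|\le2M^2h/\xi\le2M^2c_1\xi$, so $w+Ry$ lies in $A^k$ and the charts apply. Taylor's theorem gives
$$|\Psi(y)|\le M|Ry|^2+Mh\le(4M^4c_1+1)Mh\le2Mh .$$
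By Brouwer's theorem, $\Psi$ has a fixed point $y$. Then $w'=w+Ry$ satisfies $E(x',w')=E(x,w)$ and $|w'-w|\le2M^2h/\xi$. So property 1 of Definition 3 holds with $\eta=c_2\xi^2$, for a small uniform $c_2$.

*Step 3: the tail bound.* For $\varepsilon\le c_2$, the inequality $\eta<\varepsilon$ forces either $g<\varepsilon/c_2$ or $\operatorname{dist}(w,\partial A^k)<\sqrt{\varepsilon/c_2}$. Property 2 follows from (3), with $\alpha=\min\{\alpha_1,1/2\}$ and $K$ large enough.

For the last assertion, analytic flows depend analytically on the state, control and duration. Krener's result supplies the rank hypothesis with $k=d$. ∎

### A.3 A plan of low stiffness exists (Proposition 2)

Continue the rollout forever, using uniform actions after time $T$. Let $\eta_j$ be the value of $\eta$ on its $j$-th block, with $\eta_j=1$ if the block starts outside $X$. Given the past, a block has density at most $\kappa^k$. Put $W=(K\kappa^k)^{1/\alpha}\ge1$. Then for $\varepsilon\le1$,
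$$\Pr\big(\eta_j<\varepsilon/W\mid\text{earlier blocks}\big)\le\varepsilon^\alpha.\tag{4}$$

Define
$$Z_i=\inf_{j\ge i}\ \Lambda^{j-i}/\eta_j\ \ge1.$$
Unrolling (2) gives $Y_i=\min\{\Lambda^{I-i},\min_{i\le j<I}\Lambda^{j-i}/\eta_j\}$ for $i\le I$. Since $\eta_j\le1$, every prefix of the rollout satisfies $Y_i\le Z_i$ for all $i\le I+1$.

*Tail.* Let $J\ge1$ be an integer. If $Z_i>W\Lambda^{2J}$, then $\eta_j<\Lambda^{-J}/W$ for all $J$ indices $j=i,\dots,i+J-1$. Applying (4) to these blocks in turn gives
$$\Pr\big(Z_i>W\Lambda^{2J}\big)\le\Lambda^{-\alpha J^2}.$$

*Moments.* For $s>0$, the inequality $2Js\le\alpha J^2/2+2s^2/\alpha$ yields
$$\mathbb E\,(Z_i/W)^s\le\sum_{J\ge0}\Lambda^{2(J+1)s-\alpha J^2}\le C_0\,\Lambda^{2s+2s^2/\alpha},\qquad C_0=\sum_{J\ge0}\Lambda^{-\alpha J^2/2}.$$
Take $s=Dq$ with $q\ge1$. Minkowski's inequality gives
$$\Big\|\sum_{i=1}^{T}Z_i^D\Big\|_q\le R_q:=C_0\,T\,W^D\Lambda^{2D+2D^2q/\alpha}.$$

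*Choice of plan.* By Markov's inequality, the sum exceeds $(2/p)^{1/q}R_q$ with probability at most $p/2$. So some rollout that begins with a member of $\mathcal P$ does not exceed this level.

Choose $q=1+\sqrt{\ln(1/p)}$. Then $(2/p)^{1/q}\le2\exp\sqrt{\ln(1/p)}$, and
$$R_q\le C\,T\,\kappa^{kD/\alpha}\exp\big(C\sqrt{\ln(1/p)}\big).$$
Since $I+1\le T$, the proposition follows. ∎

### A.4 Following a plan (Proposition 3)

**Lemma 1.** *Let $z$ be a node, $\bar a\in A$ and $r\le1$. With conditional probability at least $\beta vr^{d+m}$, the next iteration picks $(y,a)$ with $\rho(y,z)\le2r$ and $|a-\bar a|\le r$.*

*Proof.* A point of $B(z,r)$ is within $r$ of its nearest node, so that node is within $2r$ of $z$. The cells of these nodes therefore have total measure at least $vr^d$. The actions within $r$ of $\bar a$ have measure at least $r^m$. ∎

Write the plan as $x_0,a_0,\dots,x_n$, and set
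$$b_i=\frac{\delta}{\Lambda Y_i}\le\frac\delta\Lambda,\qquad r_i=\frac{b_{i+1}}\Lambda .$$
We identify nodes $z_0=x_0,z_1,\dots,z_n$ as the search runs, maintaining
$$\rho(z_{ik},x_{ik})\le b_i\tag{5}$$
at the start of every block $i$.

*Nominal actions.* Suppose (5) holds for block $i$. We choose actions $\bar a_t$ for this block in one of two ways.

- If $i<I$ and $Y_i=1/\eta_i$, then $b_i=\delta\eta_i/\Lambda\le\eta_i$. Definition 3 gives actions with $|\bar a_t-a_t|\le\delta/\Lambda$ that lead from $z_{ik}$ exactly to $x_{(i+1)k}$.
- Otherwise, put $\bar a_t=a_t$.

Let $\bar x_t$ be the trajectory from $z_{ik}$ under these actions. By induction, after $j\le k$ steps,
$$\rho(\bar x_t,x_t)\le(j+1)L^j\delta/\Lambda\le\delta/5 .$$
The Lipschitz bound applies at each step because $B(x_t,\delta)\subseteq X$ for $t<n$.

If $i<I$, the nominal trajectory ends within $b_{i+1}/10$ of $x_{(i+1)k}$. In the first case the distance is zero. In the second, $Y_i=\Lambda Y_{i+1}$, so the distance is at most $L^kb_i=L^kb_{i+1}/\Lambda$.

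*Actual nodes.* Given $z_t$ in block $i$, wait for an iteration that picks $(y,a)$ with $\rho(y,z_t)\le2r_i$ and $|a-\bar a_t|\le r_i$. Put $z_{t+1}=f(y,a)$.

The error $e_t=\rho(z_t,\bar x_t)$ starts at zero and satisfies $e_{t+1}\le L(e_t+3r_i)$. Hence, by induction through the block,
$$e_t\le3kL^kr_i=0.3\,b_{i+1},$$
and
$$\rho(y,x_t)\le2r_i+e_t+\frac\delta5\le\frac\delta4,\qquad|a-a_t|\le r_i+\frac\delta\Lambda\le\frac\delta4 .\tag{6}$$
By (6) each move is valid, so $z_{t+1}$ is added to the tree. For $i<I$, the distance to the plan at the end of the block is at most $0.4\,b_{i+1}$, which restores (5). In the last block, $\rho(z_n,x_n)\le\delta$, so $z_n\in G$.

*Time.* By Lemma 1, each wait in block $i$ has conditional mean at most $1/(\beta vr_i^D)$. Each block has at most $k$ waits, and $r_i=\delta/(\Lambda^2Y_{i+1})$. Summing proves the proposition. ∎

### A.5 Exploration efficiency (Theorem 1 and Corollaries 1–2)

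We may assume that the search continues as RRT after iteration $N$. Apply Proposition 2 to the $\delta$-clear plans, with $D=d+m$, and then Proposition 3. From any tree, the expected remaining time is at most $N_0/\beta$.

By Markov's inequality, each run of $\lceil2N_0/\beta\rceil\le3N_0/\beta$ iterations fails with conditional probability at most $1/2$. This proves the tail bound.

At iteration $j$, Volume-MCTS picks node $y$ with probability
$$\frac{\lambda_j\operatorname{Vol}(y)}{\theta-\mathcal V(y)},\qquad\lambda_j=\frac c{\sqrt j}.$$
Here the node values $\mathcal V(y)$ lie in $[0,R]$, and $\theta$ makes the probabilities sum to one. If $\theta>R+\lambda_j$, their sum would be less than one. So the probability is at least $\lambda_j\operatorname{Vol}(y)/(R+\lambda_j)$.

The first $N$ iterations are therefore $\beta$-biased with $\beta=c/(c+R\sqrt N)$. Some $N=O(N_0^2)$ gives $\beta N\ge3N_0$. ∎

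*Corollary 1.* In (a), take $\kappa=\sigma^{-m}$ and $p=1/2$. In (b), draw $a_t$ uniformly from $A_t$. The rollout ends in $B(s_T,\delta)$, so we may take $\kappa=1/(\sigma\delta^m)$ and $p=1$. ∎

*Corollary 2.* Choose a maximal subset of $X$ with pairwise distances greater than $\delta$. The balls of radius $\delta/2$ about its points are disjoint, so it has at most $M$ points. The balls of radius $\delta$ about them cover $X$.

Call such a point $c$ *heavy* if some $\kappa$-controller reaches $B(c,\delta)$, by at most $T$ moves that are all $\delta$-clear, with probability at least $p$. Apply Theorem 1 with $G=B(c,2\delta)$ and take a union bound. With probability at least $1-\zeta$, every heavy point is within $2\delta$ of the tree.

On this event, a state farther than $3\delta$ from the tree lies within $\delta$ of a point that is not heavy. A union bound over these points gives $Mp$. ∎

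### A.6 Costs (Theorem 2 and Corollary 3)

Repeat Appendix A.4 in state-cost space. If a node has cost in $[0,2T]$, the ball of radius $r$ about it has measure at least $vr^{d+1}/(2T)$. So Lemma 1 holds with probability $vr^{d+m+1}/(2T)$, and the chosen node also has cost within $2r$ of that of $z_t$.

The cost of $z_t$ is at most $2t\le2T$ by induction, so this form of Lemma 1 applies at every step. By (6),
$$\operatorname{cost}(z_{t+1})\le\operatorname{cost}(z_t)+2r_i+\ell(x_t,a_t)+L\delta/2\le\operatorname{cost}(z_t)+\ell(x_t,a_t)+L\delta .$$
Thus Proposition 3 holds with $D=d+m+1$ and $v/(2T)$ in place of $v$. The path found exceeds the cost of the plan by at most $L\delta T$. Applying Proposition 2 to the $\delta$-clear plans of cost at most $J$ proves Theorem 2. ∎

*Corollary 3.* We insert nonsingular loops, an idea used for steering by Sontag (1995). For each $t<T$, clearance gives $B(x_t,\delta)\subseteq\mathcal F$.

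Let $c$ be a small constant. The blocks whose durations are all at most $c\delta$ have measure $(c\delta)^k$. By Definition 3, one such block $w$ has
$$\eta(x_t,w)\ge\eta_*:=\big((c\delta)^k/(2K)\big)^{1/\alpha}.$$
Replace step $t$ by three blocks:

1. the block $w$;
2. the block $w$ in reverse order with negated controls, which returns to $x_t$;
3. $k-1$ moves of duration zero, followed by $a_t$.

For small $c$, the added moves and their $c\delta$-perturbations stay in $B(x_t,\delta)$. The new plan is therefore $c\delta$-clear. It has length $3kT$ and cost at most $J+2kLc\delta T$.

Every third block has $\eta_i\ge\eta_*$, so $Y_i\le\Lambda^2/\eta_*$ for all $i$. Proposition 3 gives the first claim. For the second, replace $\delta$ by $\min\{\delta,\varepsilon/C\}$ and use the state-cost form of Proposition 3, with the cost range set for horizon $3kT$. ∎

### A.7 Optimality of the square root (Theorem 3)

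Let $S=\mathbb R$ and $X=[-10,10]$, with $\mu$ uniform on $X$. A move is valid if it starts and ends in $X$, and $G=[1/2,\infty)$. Fix an integer $M\ge4$ and put $\epsilon=1/M$. For $j=0,\dots,M-1$, define
$$H_j=\big(j\epsilon^2,(j+1)\epsilon^2\big),\qquad f_j(x,a)=2x-a^2+8\operatorname{dist}(a,\mathbb R\setminus H_j).$$
These maps are $10$-Lipschitz. The start is $x_0=0$.

*Accessibility.* Let $s(a)$ be the distance from $a$ to the set consisting of $0$, $1$, and the endpoints and midpoint of $H_j$. On $[a-s/2,a+s/2]$, the function $f_j(x,\cdot)$ is monotone with slope of absolute value at least $s$.

A change of at most $s^2/4$ in the state can therefore be cancelled by changing the action by at most $2|x-x'|/s$. So $\eta=s^2/4$ satisfies property 1 of Definition 3. Also $\nu\{\eta<\varepsilon\}\le20\sqrt\varepsilon$.

*Solvability.* With probability $\epsilon^2/2$, the first action lies in the middle half of $H_j$. Then $\epsilon^2\le x_1\le4\epsilon^2$. If later actions are at most $\epsilon/2$, then
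$$x_{t+1}\ge2x_t-\epsilon^2/4\ge\tfrac32x_t .$$
So the state reaches $[1,\infty)$ within $T=O(\ln M)$ steps. Stopping at the first such time gives a $\frac14$-clear plan. Its probability is at least
$$(\epsilon^2/2)(\epsilon/2)^T\ge\exp(-C\ln^2M).$$
This is at least $p$ for $M=\lfloor\exp\sqrt{\ln(1/p)/C}\rfloor$.

*Part (a).* Choose $j$ uniformly. Until the planner tries an action in $H_j$, its run coincides with its run on system (1), where all nodes are nonpositive. In that run, $Q$ calls touch at most $Q$ of the intervals. The average success probability is thus at most $Q/M$.

*Part (b).* Start system (1) at $x_0=\epsilon^2$. The accessibility and solvability estimates still hold. A nonpositive node has no positive descendant, and a child of the root is positive only if $a<\sqrt2\,\epsilon$. So $Q$ uniform actions succeed with probability at most $\sqrt2\,Q/M$. ∎

### A.8 Necessity of accessibility (Theorem 4)

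*Construction.* Let $S=X=[0,T]\times[-2,2]^2$, with the Euclidean metric and uniform $\mu$. Write states as $(\tau,z)$ with $z\in\mathbb C$, and start at $(0,1)$. Put $g=2^{-n-1}$.

An instance has two secrets $a^*,\phi^*\in\{j2^{-n}:0\le j<2^n\}$. Let $\operatorname{clip}_{[l,u]}$ denote projection onto $[l,u]$, and put $h(a)=\operatorname{clip}_{[0,1]}(3a-1)$.

For an integer $t<T$ and $|\tau-t|\le1/4$, the next clock value is $t+1$, and $z$ changes as follows.

| Time | Next value of $z$ |
|---|---|
| $t=0$ | $1+\max\{0,\ g-\lvert a-a^*\rvert\}$ |
| $1\le t<n$ | $1+\operatorname{clip}_{[0,1/4]}\big(2(\operatorname{Re}z-1)\big)$ |
| $n\le t<2n$ | $re^{i(\phi+h(a))/2}$, where $z=re^{i\phi}$ |
| $t=2n$ | $\min\{\lvert z-\frac54e^{i\phi^*}\rvert-\frac14,\ g^2\}$ |
| $2n<t<T$ | $\operatorname{clip}_{[-1/4,1]}(2\operatorname{Re}z)$ |

The third row is prescribed only for $1\le r\le3/2$ and $-1\le\phi\le2$. States with $\tau=T$ move to $(T,1)$.

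Each piece has an absolute Lipschitz constant, and different pieces are at distance at least $1/2$. So the prescribed map is $O(1)$-Lipschitz. Extend it coordinatewise by McShane's theorem, and project onto $S$.

*The controllable trajectory.* Play $a^*$ first, which leads to $z=5/4$ at time $n$. Then play the binary digits of $\phi^*$, least significant first, which leads to $z=\frac54e^{i\phi^*}$ at time $2n$. After that, $z=-1/4$. Call this trajectory $s_0,\dots,s_T$.

For $n\le t<2n$, let $A_t$ be the third of $[0,1]$ on which $h$ equals the required digit. Otherwise let $A_t=A$. We check that $B(s_t,\frac14)\times A_t$ maps into $B(s_{t+1},\frac14)$.

- For $t<n$, all images, including that of the center, have $z\in[1,5/4]$.
- For $n\le t<2n$, the ball lies in the prescribed sector. The map preserves moduli and halves differences of angles, so it does not increase the distance to the center.
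- For $t\ge2n$, all images have $z\in[-1/4,0]$, and the center maps to $z=-1/4$.

Uniform actions lie in all the sets $A_t$ with probability $3^{-n}$. This proves property 1.

*Hardness.* Consider a reference simulator that always returns $z=1$ at step $0$ and $z=g^2$ at step $2n$, and otherwise follows the table. It does not depend on the secrets.

Its nodes at time $2n$ have $z=e^{i\phi}$ with $\phi\in[0,1]$. Its nodes at time $T$ have $z=2^{2n+2}g^2=1$. So it never reaches $G$.

Suppose $g\le|\phi-\phi^*|\le1$. Then
$$\Big|e^{i\phi}-\tfrac54e^{i\phi^*}\Big|^2=\tfrac1{16}+\tfrac52\big(1-\cos(\phi-\phi^*)\big)\ge\tfrac1{16}+g^2\ge\big(\tfrac14+g^2\big)^2 .$$
Hence the true and reference simulators agree until the planner makes one of two kinds of call: one at step $0$ with $|a-a^*|<g$, or one at step $2n$ with $|\phi-\phi^*|<g$.

Draw the secrets uniformly. An open interval of length $2g=2^{-n}$ contains at most one possible secret. So each call in the reference run is of one of these kinds with probability at most $2^{-n}$. A planner making $Q$ calls therefore succeeds with average probability at most $Q\,2^{-n}$, which proves property 2. ∎
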